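# Masked Anomalies: Randomly Initialized In-network Rank Minimization Can Fail One Column Short of Full Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mardani, Mateos and Giannakis estimate a low-rank plus compressed sparse matrix over a network by running ADMM on factors with $\rho$ columns. A limit of their iterations is globally optimal if it passes a spectral-norm test. This paper shows that random initialization and extra columns cannot replace that test.

Take any routing matrix with $m$ links whose routes are distinct, include all single links, and have at most $H$ hops. Take $T$ time slots and any width with $2H+2\le\rho<\min\{m,T\}$. Then there are penalties and noiseless data for which the convex estimator has rank one and locates every anomaly, while the distributed algorithm converges to an estimate with no anomalies. This happens with probability arbitrarily close to one when the data amplitude and the ADMM penalty are large. At width $\min\{m,T\}$, every local minimum is global.

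On a tree network, at widths proportional to its size, the same failure is proved for every ADMM penalty, given a small amplitude and a small random initialization. There it also occurs for exact alternating minimization from a small random start.

## I. Introduction

Let $Y\in\mathbb R^{m\times T}$ collect the loads of $m$ links over $T$ time slots. The loads are modeled as $X+RA$ plus noise, where $X$ has low rank, $R\in\mathbb R^{m\times F}$ is a known routing matrix, and the anomaly matrix $A$ is sparse. The estimator studied in [1] is

$$\text{(P1)}\qquad \min_{X,A}\ \tfrac12\|Y-X-RA\|^2+\lambda_*\|X\|_*+\lambda_1\|A\|_1 .$$

To distribute the computation, [1] takes $L\in\mathbb R^{m\times\rho}$ and $Q\in\mathbb R^{T\times\rho}$ and passes to the problem labeled there as

$$\text{(P3)}\qquad \min_{L,Q,A}\ f(L,Q,A):=\tfrac12\|Y-LQ'-RA\|^2+\tfrac{\lambda_*}2\big(\|L\|^2+\|Q\|^2\big)+\lambda_1\|A\|_1 .$$

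Problem (P3) is solved by a consensus ADMM called DUNA, started from random factors. Proposition 2 of [1] states that a limit of the iterations solves (P1) if

$$\|Y-LQ'-RA\|_2\le\lambda_*. \tag{1}$$

This test can only be applied afterwards. One would like to drop it, at least for most initializations, once the width $\rho$ is well above the rank of the solution.

Spurious local minima of wide factorizations are known to exist. They were constructed for Max-Cut relaxations in [4]. Closest to the present setting, Ouyang, Pong and Yue [5] and McRae and Zhang [6] give sharp counterexamples for nuclear-norm problems with specially designed quadratic losses. Spurious minima of matrix completion at the exact rank appear in [7], and the geometry of $\ell_1$ factorization is studied in [8], [9].

The existence of such a minimum does not imply that a random start is likely to reach it. The experiments in [6] reach one in a minority of runs, and that paper suggests that small random initialization may avoid such minima, as it does under the assumptions of [10].

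Here the failure probability is proved to approach one, although the solution of (P1) has rank one. The main result covers every routing matrix described in the abstract, up to the last width at which a spurious minimum can exist (Section IV-A). Further examples treat the usual robust PCA tuning (Section IV-B), and arbitrary ADMM penalties and exact anomaly updates (Section IV-C).

Three ideas are borrowed. Anomalies were observed to contaminate the principal subspace of link loads in [12]. The alignment of a small initialization with the leading singular space is used in [10], [11]. The energy in Lemma 4 adapts the usual one for consensus ADMM [14].

*Notation.* The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. A prime denotes transposition, $J$ is a square all-ones matrix, and $\mathcal S_t$ is soft thresholding at level $t$.

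## II. Preliminaries and Problem Statement

All entries of $Y$ are observed, and $\lambda_*,\lambda_1>0$. A pair $(X,A)$ solves (P1) if and only if its residual $E=Y-X-RA$ satisfies

$$E\in\lambda_*\partial\|X\|_*,\qquad R'E\in\lambda_1\partial\|A\|_1. \tag{2}$$

By strict convexity, all solutions have the same residual.

The rows of $Y$ and $R$ are split arbitrarily among $N$ agents, and agent $n$ holds $Y_n$ and $R_n$. It has $d_n$ neighbors, which form the set $\mathcal J_n$. The following is assumed throughout.

**(a1)** *The communication graph is connected and $N\ge2$.*

For stacked local variables, write
$$(\Delta Q)_n=\sum_{j\in\mathcal J_n}(Q_n-Q_j),\qquad (\Delta_+Q)_n=\sum_{j\in\mathcal J_n}(Q_n+Q_j).$$

DUNA is taken with its dual step size equal to the penalty $c$, as in the anomaly-detection experiment of [1]. It starts from $M[0]=P[0]=A[1]=B[1]=0$ and $O[0]=0$, with given factors $L_n[1],Q_n[1]$. Unmarked variables below carry the index $k$, and $^+$ denotes $k+1$.

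$$\begin{aligned}
\textbf{[S1]}\quad& M=M[k-1]+c(B-A),\quad O=O[k-1]+c\Delta Q,\quad P=P[k-1]+c\Delta A\\
\textbf{[S2]}\quad& Q_n^+=\big\{(Y_n-R_nB_n)'L_n-O_n+c(\Delta_+Q)_n\big\}\big[L_n'L_n+(\lambda_*/N+2cd_n)I\big]^{-1}\\
& A_n^+=[c(1+2d_n)]^{-1}\,\mathcal S_{\lambda_1/N}\big(M_n+cB_n-P_n+c(\Delta_+A)_n\big)\\
\textbf{[S3]}\quad& L_n^+=(Y_n-R_nB_n)Q_n^+\big[(Q_n^+)'Q_n^++\lambda_*I\big]^{-1}\\
\textbf{[S4]}\quad& B_n^+=[R_n'R_n+cI]^{-1}\big\{R_n'(Y_n-L_n^+(Q_n^+)')-M_n+cA_n^+\big\}.
\end{aligned}$$

An instance *at amplitude $s$* has $Y$, $\lambda_*$ and $\lambda_1$ multiplied by $s$. This change of units multiplies the solutions of (P1) by $s$.

The question is how large $\rho$ must be before a typical run of DUNA can be trusted without (1).

## III. Width, Masking and Convergence

### A. When local minima are global

The following bound is proved in Appendix A. Its $\min\{m,T\}$ part is classical [2], [3].

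**Proposition 1.** *Let $(\hat X,\hat A)$ solve (P1), and let $(L,Q,A)$ be a local minimum of (P3). Then $(LQ',A)$ solves (P1) whenever*
$$\rho\ge\min\big\{m,\ T,\ \operatorname{rank}\hat X+\operatorname{rank}R(A-\hat A)\big\}.$$

The last term says that the width may have to pay for misestimated anomalies as well as for $\hat X$.

### B. Masking instances

Let $U$ and $V$ hold the first $\rho$ left and right singular vectors of $Y$. An instance is called **$\rho$-masking** if:

**(m1)** $\sigma:=\sigma_1(Y)=\dots=\sigma_\rho(Y)>\sigma_{\rho+1}(Y)>\lambda_*$;

**(m2)** $\|R'(Y-\bar X)\|_\infty<\lambda_1$, where $\bar X:=(\sigma-\lambda_*)UV'$.

**Lemma 1.** *In a $\rho$-masking instance, $(\sqrt{\sigma-\lambda_*}\,U,\sqrt{\sigma-\lambda_*}\,V,0)$ is a local minimum of (P3), and $(\bar X,0)$ does not solve (P1).*

*Proof.* Minimizing $f(\cdot,\cdot,0)$ amounts to minimizing $\frac12\|Y-X\|^2+\lambda_*\|X\|_*$ over matrices of rank at most $\rho$. By (m1) and von Neumann's trace inequality, $\bar X$ is the unique minimizer. Its optimal factors are the stated ones, up to a common orthogonal transformation.

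By (m2), $A=0$ is optimal for all nearby factors, so the point is a local minimum. Finally, $\|Y-\bar X\|_2=\sigma_{\rho+1}(Y)>\lambda_*$, which violates (2). ∎

### C. DUNA converges to the masked estimate

Call initial factors $\{L_n^0,Q_n^0\}$ **generic** if $V'q_0$ is invertible, where
$$q_0:=\sum_nd_nQ_n^0\Big/\sum_nd_n .$$
This excludes only an algebraic hypersurface.

**Proposition 2.** *Fix a $\rho$-masking instance and a compact set of generic initial factors. There is an $s_0$ such that, for every amplitude $s\ge s_0$, every $c\ge s^2$ and every initialization in the set, the iterates $L_n[k],Q_n[k],A_n[k]$ converge, with*
$$L_n[k]Q_n[k]'\to s\bar X_n,\qquad A_n[k]\to0 .$$
*In particular, if the initial factors are drawn from any fixed law with a density, the probability of this outcome tends to one as $s\to\infty$, uniformly over $c\ge s^2$.*

The proof is in Appendices B and C. The factors move about $s$ times faster than the anomaly estimates. They approach the factors of $\bar X$ before $A$ has grown, and (m2) then drives $A$ back to zero.

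**Remark 1 (Large penalties).** Convergence proofs for nonconvex methods of this kind typically require a large penalty; see, e.g., [13]. Arbitrary penalties are treated in Section IV-C.

## IV. Applications

It remains to find masking instances in which (P1) has a rank-one solution.

### A. Traffic anomalies in backbone networks

**(a2)** *The matrix $R$ has entries in $\{0,1\}$. Its columns are distinct, include those of $I_m$, and have at most $H$ ones each.*

This holds for minimum-hop routing between all pairs of nodes in any simple network of diameter $H$.

**Proposition 3.** *Let $R$ satisfy (a2). Let $2H+2\le\rho<m$, and let $w\ge1$ be an integer with $(\rho+1)w\le T$. Choose any penalties in the nonempty range*
$$\frac{\rho+1}{\rho-1}<\frac{\lambda_*}{\lambda_1\sqrt w}<1+\frac1H. \tag{3}$$
*Then there are noiseless data $Y=X_0+RA_0$, with $X_0$ of rank one and at most one anomaly per slot, such that:*

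*i) the solution $(\hat X,\hat A)$ of (P1) is unique, and its components are positive multiples of $X_0$ and $A_0$, with multipliers that can be made arbitrarily close to one;*

*ii) the instance is $\rho$-masking, and $\langle\bar X,X_0\rangle=0$.*

The proof is in Appendix D. Under the conditions of Proposition 2, DUNA therefore misses every anomaly and returns a nominal traffic matrix orthogonal to the true one.

Taking $w=1$ covers all widths from $2H+2$ to $\min\{m,T\}-1$. By Proposition 1, no larger width admits a spurious local minimum. Since $\operatorname{rank}R\hat A=\rho+1$ in the construction, the third term of Proposition 1 is also tight to within one column.

The integer $w$ is the duration of an anomaly. For every sufficiently large ratio $\lambda_*/\lambda_1$, some $w$ satisfies (3), so that ratio is covered once $T$ is long enough.

**Example.** Let $H=5$, $\rho=20$, $\lambda_1=1$ and $\lambda_*=1.15$. On any 21 links and 21 slots, put $Y=1.18J-22.15I$, with zeros elsewhere. Then (P1) returns $\hat X=1.0725J$ and $R\hat A=-21.0425I$. The masked estimate is $\bar X=J-21I$, with no anomalies. Its residual $0.18J-1.15I$ sums to less than one in magnitude along every route.

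### B. Robust PCA at the usual tuning

For $R=I_m$ and $T=m$, the customary choice is $\lambda_*=\sqrt m\,\lambda_1$ [15]. It does not prevent masking.

**Proposition 4.** *Let $g\ge4$ be a power of two. For infinitely many $m$, with $R=I_m$, $T=m$ and $\lambda_*=\sqrt m\lambda_1$, conclusions i) and ii) of Proposition 3 hold at width $\rho=2m/g-1$. Here $X_0$ is constant, and fewer than a fraction $1/g$ of the entries of $A_0$ are nonzero.*

This is also proved in Appendix D. Proposition 2 then applies to DUNA with $R=I_m$. No claim is made about the separate DRPCA recursion of [1].

### C. Arbitrary penalties and exact anomaly updates

One might hope to cure the problem by updating $A$ faster. On the next network, the optimal $A$ is zero along the whole path to $\bar X$.

Let $p=\rho+1\ge2$. A trunk of $60p$ links in series feeds $p$ branch links, and each branch feeds 1023 leaf links. One flow runs from the root to each leaf, and one runs along each segment of the trunk. Thus $m=1084p$ and $R$ is fat. Set $T=1023p$.

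*Alternating minimization* starts from a given $Q$ and $A=0$, and minimizes $f$ exactly over $L,A,Q,A,\dots$ in turn.

**Proposition 5.** *For every $\rho\ge1$, this network has a $\rho$-masking instance in which the unique solution of (P1) has rank one and one anomaly per slot. For all generic $\{L_n^0,Q_n^0\}$ the following hold.*

*i) For all sufficiently small $\alpha>0$, alternating minimization from $Q=\alpha q_0$ keeps $A=0$ at every step, and $LQ'\to\bar X$.*

*ii) Fix any $c>0$. For all sufficiently small $\alpha>0$, and then all sufficiently small amplitudes $s>0$, DUNA started from $\alpha\sqrt s\,(L_n^0,Q_n^0)$ satisfies $L_nQ_n'\to s\bar X_n$ and $A_n\to0$.*

The proof is in Appendix E.

**Remark 2 (Range of $\lambda_1$).** The tuning rule in [1] searches only over $\lambda_1\le\|R'Y\|_\infty$. In this instance $\lambda_1>\|R'Y\|_\infty$, and yet $\hat A\neq0$. The anomalies become visible only after the nominal traffic has been fitted.

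## V. Concluding Summary

The test (1) cannot be replaced by random initialization together with a width depending only on the rank of the solution. Under (a2), with $\min\{m,T\}\ge2H+3$, even width $\min\{m,T\}-1$ can fail with probability near one. The conditional guarantee of [1] is not contradicted, because every limit constructed here fails (1).

The data are worst-case and depend on $\rho$. The result for general routing matrices needs a large amplitude and a large penalty. The result for arbitrary penalties needs a small amplitude, a small initialization and long routes. Whether a comparable failure occurs with short routes and a small penalty is left open.

## Appendix

### A. Proof of Proposition 1

Let $E=Y-LQ'-RA$. Stationarity gives
$$EQ=\lambda_*L,\qquad E'L=\lambda_*Q,\qquad R'E\in\lambda_1\partial\|A\|_1 .$$
Hence $L'L=Q'Q$, and each singular pair of $LQ'$ with a nonzero singular value is a singular pair of $E$ with value $\lambda_*$. So (2) holds if $\|E\|_2\le\lambda_*$. Suppose instead that $E$ has a singular pair $(u,v)$ with value above $\lambda_*$.

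If $\operatorname{rank}Q<\rho$, take a unit vector $z$ with $Lz=Qz=0$. Moving to $(L+tuz',Q+tvz')$ changes $f$ by $t^2(\lambda_*-u'Ev)+O(t^4)$. This is negative for small $t\ne0$, a contradiction.

Otherwise $LQ'+E$ has at least $\rho+1$ singular values above $\lambda_*$, so $\rho<\min\{m,T\}$. Moreover,
$$LQ'+E=\hat X+R(\hat A-A)+\hat E,$$
where the optimal residual $\hat E$ has $\|\hat E\|_2\le\lambda_*$. Weyl's inequality gives $\rho+1\le\operatorname{rank}\hat X+\operatorname{rank}R(A-\hat A)$, contrary to the hypothesis. ∎

### B. Three estimates

Fix a $\rho$-masking instance. Put $\Pi(Q)=Q(Q'Q+\lambda_*I)^{-1}Q'$, so that $0\preceq\Pi(Q)\preceq I$. Define
$$\psi(Q):=\min_Lf(L,Q,0)=\tfrac{\lambda_*}2\operatorname{tr}\big[Y'Y(QQ'+\lambda_*I)^{-1}\big]+\tfrac{\lambda_*}2\|Q\|^2 .$$
The minimizing $L$ has $LQ'=Y\Pi(Q)$. The function $\psi$ is coercive. By the proof of Lemma 1, its minimizers form the set
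$$\mathcal O=\{\sqrt{\sigma-\lambda_*}\,V\Omega:\ \Omega'\Omega=I_\rho\}.$$
For a step size $h$, let
$$\Gamma(q)=q-h\nabla\psi(q),\qquad x_k=\Gamma^k(\alpha q_0),\qquad \nu=\sigma^2/\lambda_*-\lambda_* .$$

**Lemma 2.** *i) Near $\mathcal O$, the quantities $\psi-\min\psi$, $\|\nabla\psi\|^2$ and $\operatorname{dist}(\cdot,\mathcal O)^2$ are within constant factors of each other.*

*ii) On any ball, $\Gamma$ is $(1+h\nu)$-Lipschitz for small $h$.*

*iii) Let $V'q_0$ be invertible and $\eta>0$. For all small $\alpha$ and $h$ there is a $K$ with*
$$(1+h\nu)^K\le C_\eta/\alpha,\qquad\operatorname{dist}(x_K,\mathcal O)\le\eta .$$
*For $k\le K$, the iterate $x_k$ is within $\eta$ of $\{VZ:\|Z\|_2^2\le\sigma-\lambda_*\}$. These bounds are uniform over compact sets of such $q_0$.*

*Proof.* With $\Sigma=QQ'+\lambda_*I$,
$$\nabla^2\psi(Q)[Z,Z]=\lambda_*\|\Sigma^{-1/2}(ZQ'+QZ')\Sigma^{-1}Y'\|^2+\lambda_*\|Z\|^2-\lambda_*\|Y\Sigma^{-1}Z\|^2 .$$
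This is at least $-\nu\|Z\|^2$, which proves ii).

Evaluate it at $Q=\sqrt{\sigma-\lambda_*}V$ in the right singular basis of $Y$, with $\sigma_i=0$ beyond the rank of $Y$. If $Z_1$ is the top $\rho\times\rho$ block of $Z$ and the $z_i$ are its other rows, the result is
$$\frac{\lambda_*(\sigma-\lambda_*)}{\sigma}\|Z_1+Z_1'\|^2+\sum_{i>\rho}\Big(\sigma-\frac{\sigma_i^2}{\sigma}\Big)\|z_i\|^2 .$$
Its kernel is the tangent space of $\mathcal O$. Taylor expansion and orthogonal invariance give i).

For iii), note that
$$\Gamma(x)=[I+h(Y'Y/\lambda_*-\lambda_*I)]x+O(h\|x\|^3).$$
The linear part has eigenvalue $1+h\nu$ on the range of $V$. Its other eigenvalues are smaller by at least a constant times $h$.

Let $k_1$ be the first index with $(1+h\nu)^{k_1}\ge\alpha^{-1/2}$. Since $\|x_k\|\le\alpha(1+h\nu)^k\|q_0\|$, the cubic terms contribute $O(\alpha^{3/2})$ by that time. Thus, as $\alpha,h\to0$,
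$$x_{k_1}=\sqrt\alpha\,\big(VV'q_0+o(1)\big).$$

Now consider $y_j=\Gamma^j(\sqrt\alpha VV'q_0)$. These matrices keep their singular vectors, and each of their $\rho$ positive singular values follows
$$\xi\mapsto\xi+h\lambda_*\xi\big[\sigma^2/(\xi^2+\lambda_*)^2-1\big].$$
When $\sqrt\alpha(1+h\nu)^j$ first exceeds a small fixed constant, the same cubic estimate bounds all these singular values below by a positive constant. They then increase toward $\sqrt{\sigma-\lambda_*}$ without overshooting. After $O_\eta(1/h)$ further steps, $y_j$ is within $\eta/2$ of $\mathcal O$.

Up to this final $j$ one has $(1+h\nu)^j=O_\eta(\alpha^{-1/2})$, so ii) gives $x_{k_1+j}-y_j=o(1)$. Take $K=k_1+j$. ∎

**Normalization.** For DUNA at amplitude $s$, divide $A,B,M,P$ by $s$, the factors by $\sqrt s$, and $O$ by $s^{3/2}$. The recursions become those of the original instance, except that $c$ is replaced by $c/s$ in the updates of $O$ and $Q$. These variables are used from now on. Set
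$$h=\frac{s}{2c\sum_nd_n},\qquad q[k]=\frac{\sum_nd_nQ_n[k]}{\sum_nd_n},\qquad b_k^2=\|B[k]\|^2+\|B[k-1]\|^2 .$$

**Lemma 3.** *There is an error vector $e[k]$, containing all the differences $Q_n[k]-q[k]$, with the following properties. For a norm $|\cdot|$ and a number $\theta<1$ depending only on the graph, put $\Phi=\psi(q)-\min\psi+|e|^2$. If $k\ge2$, $(q,e,b_k)$ lies in a fixed bounded set, and $h$ is small, then*
$$\|q^+-\Gamma(q)\|\le Ch\big(|e|+b_k+h\|\nabla\psi(q)\|\big), \tag{4}$$
$$|e^+|\le\theta|e|+Ch\big(b_k+h\|\nabla\psi(q)\|\big), \tag{5}$$
$$\Phi^+\le\Phi-\tfrac h4\|\nabla\psi(q)\|^2-\tfrac{1-\theta}2|e|^2+Chb_k^2 . \tag{6}$$
*The constant $C$ is independent of $c$ and $s$. If the normalized initial factors are $\alpha(L_n^0,Q_n^0)$, then $|e[2]|=O(\alpha)$ and $q[2]=x_2+O(h\alpha)$.*

*Proof.* Let $\tau=s/c$ and $D=\operatorname{diag}(d_n)$. Step [S2] reads $2DQ^+=\Delta_+Q-\tau O-\tau G$, where
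$$G_n=\big(L_n(Q_n^+)'+R_nB_n-Y_n\big)'L_n+(\lambda_*/N)Q_n^+ .$$
Since $\sum_nO_n=0$, summing over the agents gives $q^+=q-h\sum_nG_n$.

By [S3], for $k\ge2$ the matrix $G_n$ is a smooth function of $(Q_n^+,Q_n,B_n[k],B_n[k-1])$. Let $\bar G_n(q)$ be its value at $(q,q,0,0)$. Then $\sum_n\bar G_n=\nabla\psi$. Define $e=(\tilde Q,\tilde O)$ by
$$\tilde Q_n=Q_n-q,\qquad \tilde O_n=\frac{\tau}{2d_n}\Big(O_n+\bar G_n(q)-\frac{d_n}{\sum_jd_j}\nabla\psi(q)\Big).$$
Both components have zero degree-weighted mean. With $\mathcal W=(2D)^{-1}\Delta_+$ and $\epsilon=\|G-\bar G(q)\|$, they satisfy
$$\tilde Q^+=\mathcal W\tilde Q-\tilde O+O(h\epsilon),\qquad \tilde O^+=\tilde O+(I-\mathcal W)\tilde Q^++O(h\|q^+-q\|).$$

By (a1), each eigenvalue $a$ of $\mathcal W$ on this subspace lies in $[0,1)$. The corresponding block of the linear recursion has characteristic polynomial $z^2-2az+a$, whose roots have modulus $\sqrt a<1$. In a suitable norm, therefore,
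$$|e^+|\le\theta_0|e|+Ch(\epsilon+\|q^+-q\|),\qquad\theta_0<1 .$$

The explicit formula in [S2] shows that $Q^+$ is bounded. Smoothness then gives
$$\epsilon\le C(\|q^+-q\|+|e|+|e^+|+b_k),$$
while $q^+=\Gamma(q)+O(h\epsilon)$. Absorbing the terms in $h\epsilon$ yields $\epsilon\le C(|e|+b_k+h\|\nabla\psi\|)$. This proves (4) and (5) for any fixed $\theta\in(\theta_0,1)$.

Taylor's theorem with (4), and the square of (5), give
$$\psi(q^+)\le\psi(q)-\tfrac h2\|\nabla\psi\|^2+Ch(|e|^2+b_k^2),$$
$$|e^+|^2\le\theta|e|^2+Ch^2(b_k^2+\|\nabla\psi\|^2).$$
Adding these proves (6). The last assertion follows from $G[1]=O(\alpha)$. ∎

For the anomaly variables, [S1], [S3] and [S4] imply, for $k\ge2$,
$$M_n[k]=R_n'\big\{Y_n-(Y_n-R_nB_n[k-1])\,\Pi(Q_n[k])-R_nB_n[k]\big\}. \tag{7}$$

**Lemma 4.** *Let the reference values $\bar M,\bar P$ satisfy $\sum_n\bar P_n=0$ and $\|\bar M-\bar P\|_\infty\le\lambda_1/N-\delta$. Put $\tilde M=(M-\bar M)/c$, $\tilde P=(P-\bar P)/c$ and*
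$$\mathcal E=\|\tilde M-B\|^2+\langle\tilde P,\Delta^\dagger\tilde P\rangle+\langle A,\Delta_+A\rangle ,$$
*where $\Delta^\dagger$ is the pseudoinverse. Then*
$$\mathcal E^+\le\mathcal E-\frac{2\delta}c\|A^+\|_1-\|B-A^+\|^2+2\langle\tilde M,B\rangle. \tag{8}$$

*Proof.* By [S2], some $\Xi\in(\lambda_1/N)\partial\|A^+\|_1$ satisfies
$$(\Xi-\bar M+\bar P)/c=\tilde M+B-A^+-\tilde P^+-\Delta_+(A^+-A).$$
Take the inner product with $2A^+$. The left side is at least $2\delta\|A^+\|_1/c$.

Since $\tilde P^+$ lies in the range of $\Delta$,
$$\langle\tilde P^+,A^+\rangle=\langle\tilde P^+,\Delta^\dagger(\tilde P^+-\tilde P)\rangle .$$
Apply $2\langle a,a-b\rangle\ge\|a\|^2-\|b\|^2$ in the seminorms defined by $\Delta^\dagger$ and $\Delta_+$. The last two terms of $\mathcal E$ then increase by at most
$$2\langle\tilde M+B-A^+,A^+\rangle-2\delta\|A^+\|_1/c .$$
By [S1], the first term changes by $\|\tilde M-A^+\|^2-\|\tilde M-B\|^2$. Adding the two gives (8). ∎

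### C. Proof of Proposition 2

Here $\alpha=s^{-1/2}$ and $h\le\alpha^2$, and $hc$ is a constant multiple of $s$. Use Lemma 4 with
$$\bar M_n=R_n'(Y_n-\bar X_n),\qquad\bar P_n=\bar M_n-R'(Y-\bar X)/N .$$
By (m2), its hypothesis holds with a fixed $\delta>0$. Fix a small $\eta$ and take $K=O(h^{-1}\log s)$ from Lemma 2.

*Approach.* Equation (7) gives $\|\tilde M\|\le C(1+b_k)/c$, and also $\|B\|\le\sqrt{\mathcal E}+\|\tilde M\|$. While $b_k\le1$, (8) therefore gives $\sqrt{\mathcal E^+}\le\sqrt{\mathcal E}+C/c$. Since $\mathcal E[1]=O(c^{-2})$, induction yields
$$\sqrt{\mathcal E[k]}+b_k\le Ck/c=O(\alpha^2\log s),\qquad k\le K .$$

By (4) and (5),
$$q^+=\Gamma(q)+O(h\theta^k\alpha+h\alpha^2\log s).$$
Lemma 2 then gives
$$\|q[k]-x_k\|\le(1+h\nu)^K\,O(\alpha^2\log s)=O(\alpha\log s),\qquad k\le K.$$
These bounds also maintain, inductively, the boundedness required by Lemma 3. At time $K$ one has $\Phi\le C\eta^2$, while $\mathcal E$ and $b_K$ are $o(1)$ as $s\to\infty$.

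*Capture.* Suppose that $\Phi$ and $b_k$ are below a sufficiently small fixed threshold. By (7) and Lemma 2 i),
$$\|M-\bar M\|\le C(\sqrt\Phi+b_k)\le\delta/2, \tag{9}$$
and (6) becomes
$$\Phi^+\le(1-h/C)\Phi+Chb_k^2 . \tag{10}$$

Two elementary bounds are needed. First,
$$2\langle M-\bar M,B\rangle\le\delta\|A^+\|_1+\tfrac c2\|B-A^+\|^2+\tfrac2c\|M-\bar M\|^2 .$$
Second, one of $\|A^+\|$ and $\|B-A^+\|$ is at least $\|B\|/2$, so
$$\tfrac\delta2\|A^+\|_1+\tfrac c2\|B-A^+\|^2\ge\min\{\delta\|B\|/4,\ c\|B\|^2/8\}\ge\|B\|^2 .$$
Inserting both in (8) gives
$$c\mathcal E^+\le c\mathcal E-\tfrac\delta2\|A^+\|_1-\|B\|^2+\tfrac Cc(\Phi+b_k^2).$$

Let $\mathcal V[k]=\Phi[k]+c\mathcal E[k]+\frac12\|B[k-1]\|^2$. Since $h\to0$ and $hc\to\infty$, adding (10) shows that, for large $s$,
$$\mathcal V^+\le\mathcal V-\tfrac\delta2\|A^+\|_1 .$$
Thus $\mathcal E^+\le\mathcal V[K]/c=o(1)$, and hence $b_{k+1}=o(1)$. Also, (10) gives $\Phi^+\le\max\{\Phi,C'b_k^2\}$. For small $\eta$ and large $s$, the threshold is therefore never crossed after time $K$, and $\sum_k\|A[k]\|_1<\infty$.

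*Convergence.* Combine $B[k]=A[k]+(M[k]-M[k-1])/c$ with (9), and take square roots in (10). Partial sums starting at $K$ then satisfy
$$\sum b_k\le C_0+\frac Cc\sum(\sqrt\Phi+b_k),\qquad \sum\sqrt\Phi\le C_0+\frac C{\sqrt h}\sum b_k .$$
Here $C_0$ may depend on $s$ and $c$, but not on the number of terms. Since $c\sqrt h\to\infty$, both series converge.

By (4), the increments of $q$ are summable. Hence all $Q_n$ converge to one point of $\mathcal O$. Moreover $A,B\to0$, and [S3] gives convergence of $L_n$, with $L_nQ_n'\to\bar X_n$.

Finally, the generic set is open and has full measure, so it has compact subsets of probability arbitrarily close to one. ∎

### D. Proofs of Propositions 3 and 4

Let $p=\rho+1$. Let $Z$ be a $p\times p$ zero-one matrix with $\kappa<p$ ones in each row and column, whose singular values on $\mathbf 1^\perp$ all equal $\zeta>0$. Write $[Z]$ for the matrix obtained by replacing each entry with a constant $u\times w$ block and padding with zeros.

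Two cases are considered: $Z=I$ and $u=1$ under (a2), or $R=I$ and $H=1$. In both, a route contains at most one link marked by $[Z]$ in any slot. Put
$$\lambda=\frac{\lambda_*}{\sqrt{uw}},\qquad\chi=\frac\lambda\zeta,\qquad\hat\beta=\frac{\lambda+\kappa\lambda_1}{p-\kappa},$$
and assume that
$$\hat\beta<\chi-\lambda_1<\lambda_1/H . \tag{11}$$

Choose $\beta\in(\chi-\lambda_1,\lambda_1/H)$. Then
$$p\beta-\kappa\chi>(p-\kappa)\hat\beta-\kappa\lambda_1=\lambda .$$
Take any $y$ with $y\zeta>p\beta-\kappa\chi$, so that $y>\chi$, and set $x=\beta+(y-\chi)\kappa/p$. The data are
$$Y=x[J]-y[Z].$$
Thus $X_0=x[J]$, and $A_0$ places $-y[Z]$ on the single-link flows.

*Masking.* The nonzero singular values of $Y/\sqrt{uw}$ are $y\zeta$, repeated $\rho$ times, and $p\beta-\kappa\chi$. This gives (m1), with
$$\bar X=-(y-\chi)[Z-(\kappa/p)J],\qquad Y-\bar X=[\beta J-\chi Z].$$
Clearly $\langle\bar X,X_0\rangle=0$. A route through $j\le H$ of the occupied links has residual sum $0$, $j\beta$, or $j\beta-\chi$, the last only if $j\ge1$. All these lie in $(-\lambda_1,\lambda_1)$, which is (m2).

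*The convex solution.* Put
$$\hat X=(x-\hat\beta)[J],\qquad\hat A=\frac{y-\lambda_1-\hat\beta}{y}A_0,\qquad\hat E=[\hat\beta J-(\lambda_1+\hat\beta)Z].$$
Then $Y=\hat X+R\hat A+\hat E$. Along $[J]$, the matrix $\hat E$ has singular value $\lambda_*$. Its other singular values are smaller, by (11).

Its route sums are $0$, $j\hat\beta$, or $(j-1)\hat\beta-\lambda_1$. They lie in $[-\lambda_1,\lambda_1)$. The value $-\lambda_1$ occurs exactly when the route contains a single occupied link and that link is marked. So (2) holds.

Every solution has residual $\hat E$. Its $X$ is therefore a multiple of $[J]$, and its $A$ is nonpositive and supported on those tight entries. A tight multi-link route contains an unoccupied link, on which $RA=0$, so its coefficient vanishes. The unmarked entries now determine $X$, and the marked entries determine $A$. This proves uniqueness. Both multipliers tend to one as $y\to\infty$.

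*The two cases.* For $Z=I$ and $u=1$, condition (11) is (3). This proves Proposition 3.

For Proposition 4, let $Z$ be the point–hyperplane incidence matrix of the $j$-dimensional projective space over the field with $g$ elements. Its parameters are
$$p=\frac{g^{j+1}-1}{g-1},\qquad\kappa=\frac{g^j-1}{g-1},\qquad\zeta^2=g^{j-1}.$$
Take $u=w=g/2$ and $m=T=pg/2$. As $j\to\infty$,
$$\hat\beta/\lambda_1\to\frac1{g-1},\qquad\chi/\lambda_1\to\sqrt{\frac{2g}{g-1}}\in\Big(\frac g{g-1},\,2\Big).$$
Thus (11) holds for all large $j$. The anomaly density is $\kappa/p<1/g$. ∎

### E. Proof of Proposition 5

*The instance.* Let $R_0$ consist of the $T$ root-to-leaf columns of $R$. Let $\Pi_0,\Pi_1,\Pi_2$ project $\mathbb R^T$ onto, respectively:

- the constant vectors;
- the zero-sum vectors that are constant on each branch;
- the vectors that sum to zero on each branch.

Then $\operatorname{rank}\Pi_1=\rho$. Since $R_0'R_0=I+I_p\otimes J_{1023}+60pJ$, the polar decomposition is
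$$R_0=W(\omega\Pi_0+32\Pi_1+\Pi_2),\qquad W'W=I,\qquad\omega^2=1024+60pT .$$
The ratio $\vartheta=\omega/T$ lies in $(0.242,0.243)$. Set
$$Y=W\big(-2\Pi_0+3\Pi_1+(0.9+\tfrac3{32})\Pi_2\big),\qquad\lambda_*=1,\qquad\lambda_1=0.9\cdot\tfrac{1022}{1023}-\vartheta>0.65 .$$
Condition (m1) holds with $\sigma=3$, and $\bar X=2W\Pi_1$.

The key estimate is
$$\|R'(Y-WS)\|_\infty\le0.61\qquad\text{whenever }0\preceq S\preceq3\Pi_1 . \tag{12}$$
Indeed,
$$R_0'(Y-WS)=-2\vartheta J+32(3\Pi_1-S)+(0.9+\tfrac3{32})\Pi_2 .$$
The middle term has entries of magnitude at most $96/1023$, and the entries of $\Pi_2$ lie in $[-1/1023,1]$. So all entries of the sum lie in $(-0.59,0.61)$.

Each trunk row of $W$ equals $\mathbf 1'/\omega$. A trunk segment therefore has residual sum at most $120p/\omega\le2\vartheta$ in magnitude. This proves (12), and hence (m2).

Let $\hat A=\frac3{32}I$ on the root-to-leaf flows and zero on the others, and let $\hat X=-(1+3\omega/32)W\Pi_0$. The residual is $\hat E=W(-\Pi_0+0.9\Pi_2)$. The diagonal entries of $R_0'\hat E$ equal $\lambda_1$, and all other entries of $R'\hat E$ have magnitude below $0.25$. So (2) holds.

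In any solution, $X$ is a multiple of $W\Pi_0$, and $A$ is diagonal on the root-to-leaf flows and zero elsewhere. Equality of residuals makes the diagonal block of $A-\hat A$ a multiple of $\Pi_0$, hence zero. The solution is therefore unique.

*Part i).* First run the alternating updates with $A$ held at zero. The products $LQ'$ are alternately $Y\Pi(Q)$ and $\Pi(L)Y$. The column spaces of the factors follow subspace iteration for $Y$ and do not depend on $\alpha$. By genericity, they converge to the ranges of $\Pi_1$ and $W\Pi_1$.

Hence, after a number of steps independent of $\alpha$, every product is as close as desired to some $WS$ with $0\preceq S\preceq3\Pi_1$. The finitely many earlier products are $O(\alpha^2)$. By (12), for small $\alpha$, every residual $E$ has $\|R'E\|_\infty<\lambda_1$. Each exact update of $A$ therefore returns zero, and this run is the actual one.

Up to factors tending to one, each half-step maps the singular values of the factor by $\xi\mapsto3\xi/(\xi^2+1)$. In the variable $\log\xi$, this map has slope in $(-1,1)$ and fixes $\log\sqrt2$. Outside any neighborhood of that point, it reduces the distance to it by a fixed amount. All singular values thus tend to $\sqrt2$, and $LQ'\to\bar X$.

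*Part ii).* Now $c$ is fixed, and $h\to0$ as $s\to0$. Choose $\eta$ small, then $\alpha\ll\eta$, and take $K$ from Lemma 2. The following two statements are proved together by induction on $k$:

- (H1) $\sum_{2\le j<k}\|Q[j+1]-Q[j]\|^2\le\eta^2$.
- (H2) For $2\le j\le k$, each $Q_n[j]$ is within $\eta$ of $x_j$ if $j\le K$, and within $C\eta$ of $\mathcal O$ if $j\ge K$.

They hold at $k=2$ by Lemma 3. Assume them up to $k$.

Apply Lemma 4 with the moving reference
$$\bar M_n[j]=R_n'Y_n\big(I-\Pi(Q_n[j])\big).$$
Reset $\bar P_n$ to $\bar M_n-\frac1N\sum_i\bar M_i$ at time 2, then every $\lfloor\eta/h\rfloor$ steps, and for the last time at $K$. The number of resets is bounded independently of $h$. Between resets, and after the last one, (H2) shows that $\bar M$ moves by $O(\eta)$. By (12), the hypothesis of Lemma 4 holds with $\delta=0.02/N$.

Write $r_j^2=\sum_n\|R_nB_n[j]\|^2$ and $\phi(t)=\min\{\delta t/c,\ t^2/4\}$. The changes in $\mathcal E$ are bounded as follows.

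1. By (7), the last term of (8) is at most $(r_{j-1}^2-r_j^2)/c$, which telescopes.
2. The two negative terms of (8) total at most $-\phi(\|B[j]\|)$.
3. By (7), $\|\tilde M[j]-B[j]\|\le Cb_j$. Updating $\bar M$ therefore adds at most $Cb_{j+1}\|Q[j+1]-Q[j]\|$. Each increment of $Q$ is at most $\eta$, so this is at most
$$\tfrac14\phi(\|B[j]\|)+\tfrac14\phi(\|B[j+1]\|)+C\|Q[j+1]-Q[j]\|^2 .$$
4. Each reset increases $\sqrt{\mathcal E}$ by at most a constant.

Sum through step $k$, omitting the reference update at the last step, and use (H1). This bounds $\sum_{j\le k}\phi(\|B[j]\|)$, and hence $\sum_{j\le k}b_j^2$, independently of $h$ and $k$.

Lemma 3 now applies. Inequality (6) gives $h\sum\|\nabla\psi\|^2=O(1)$. Then (4) and (5) give
$$\sum|e[j]|^2+\sum\|Q[j+1]-Q[j]\|^2\le C\alpha^2+O(h),$$
with $C$ independent of $\alpha$ and $\eta$. This proves (H1) at $k+1$ for small $h$.

Up to time $K=O(1/h)$, (4), Lemma 2 ii) and the Cauchy–Schwarz inequality give $\|q[j]-x_j\|=O(\sqrt h)$. After that time, (6) gives $\Phi[j]\le\Phi[K]+O(h)$. Together with the bound on $e$ and Lemma 2 i), these prove (H2) at $k+1$.

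The induction is complete. The sums of $b_k^2$, $|e[k]|^2$ and $\|\nabla\psi(q[k])\|^2$ are finite, so each $Q_n$ approaches $\mathcal O$ and $L_nQ_n'\to\bar X_n$. By (7), $M[k]$ converges. Therefore
$$A[k]=B[k]-(M[k]-M[k-1])/c\to0 .\qquad∎$$

## References

[1] M. Mardani, G. Mateos and G. B. Giannakis, "In-network sparsity-regularized rank minimization: Algorithms and applications," arXiv:1203.1570, 2012.

[2] S. Burer and R. D. C. Monteiro, "Local minima and convergence in low-rank semidefinite programming," *Math. Program.*, vol. 103, 2005.

[3] F. Bach, J. Mairal and J. Ponce, "Convex sparse matrix factorizations," arXiv:0812.1869, 2008.

[4] L. O'Carroll, V. Srinivas and A. Vijayaraghavan, "The Burer-Monteiro SDP method can fail even above the Barvinok-Pataki bound," *NeurIPS*, 2022.

[5] W. Ouyang, T. K. Pong and M.-C. Yue, "Burer-Monteiro factorizability of nuclear norm regularized optimization," arXiv:2505.00349.

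[6] A. D. McRae and R. Y. Zhang, "Sharp recovery and landscape guarantees for the nonconvex matrix LASSO," arXiv:2604.19381, 2026.

[7] B. Yalcin, H. Zhang, J. Lavaei and S. Sojoudi, "Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods," arXiv:2110.10279.

[8] C. Josz and L. Lai, "Nonsmooth rank-one matrix factorization landscape," *Optim. Lett.*, vol. 16, 2022.

[9] P. Gong, L. Lai and J. Ma, "Certifying optimality in nonconvex robust PCA," arXiv:2601.21333, 2026.

[10] D. Stöger and M. Soltanolkotabi, "Small random initialization is akin to spectral learning," *NeurIPS*, 2021.

[11] Z. Li, Y. Luo and K. Lyu, "Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning," *ICLR*, 2021.

[12] H. Ringberg, A. Soule, J. Rexford and C. Diot, "Sensitivity of PCA for traffic anomaly detection," *ACM SIGMETRICS*, 2007.

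[13] M. Hong, "Decomposing linearly constrained nonconvex problems by a proximal primal dual approach: Algorithms, convergence, and applications," arXiv:1604.00543, 2016.

[14] W. Shi, Q. Ling, K. Yuan, G. Wu and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[15] E. J. Candès, X. Li, Y. Ma and J. Wright, "Robust principal component analysis?" *J. ACM*, vol. 58, 2011.
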